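\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{^{\rm t}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}

\title{\bfseries The cost of a canonical certificate: a universal lower bound and a polynomial rule for the constrained LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the cost of resolving degeneracy in path-following methods for the constrained LASSO. The CLASSO algorithm secures termination by following the multiplier vector of least Euclidean norm. We prove that this rule can take exponentially many steps on a path with two kinks, and that no other optimisation criterion avoids this. For one explicit system of equalities on $p$ coefficients, every rule that is independent of irrelevant alternatives needs $2^{\Omega(p)}$ steps on a single segment. The criterion may be non-convex, discontinuous, randomised, dependent on $\lambda$ and tailored to the constraints. The same construction gives a $d$-polytope with $O(d)$ vertices and one line that crosses $2^{\Omega(d)}$ simplices of every triangulation, regular or not. It also gives a rank-deficient LASSO on which every continuous estimator with linearly independent active columns has exponentially many kinks while the fit is affine. Canonical choice itself is not the obstruction. For integer constraint matrices we construct a deterministic rule, determined by the current set of valid multipliers, whose number of pieces per segment is polynomial in the encoding length of the constraint matrix, for every real design and response. For real constraint matrices, a randomised rule achieves a subexponential bound.

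\smallskip
\noindent\textbf{Keywords:} Constrained lasso; solution path; degeneracy; parametric programming; tie-breaking; triangulation
\end{abstract}

\section{Introduction}\label{sec:intro}

The constrained LASSO fits a linear model by $L_1$-penalised least squares \citep{Tib96} while holding the coefficients to linear equalities and inequalities \citep{GKZ}. Its solution is piecewise affine in the penalty parameter $\lambda$. A path-following method computes this solution together with a vector of Karush--Kuhn--Tucker (KKT) multipliers that certifies it, and takes a new step whenever either changes direction. Such a method is attractive when the path has few kinks, provided that few kinks mean few steps.

Under constraints the multipliers are often not unique, and the method must choose among them. \citet{HBL} showed that the choice matters: a natural re-certifying policy takes infinitely many steps on one segment. Their algorithm, CLASSO, follows a canonical certificate, the valid multiplier of least Euclidean norm, and terminates within an exponential bound. Since paths can themselves be exponentially long \citep{MY}, that bound does not say whether a short path is traversed quickly. Nor is the Euclidean norm the only candidate. One could use a weighted norm, a lexicographic order, a random perturbation, or a criterion designed for the constraints at hand.

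We show that all these remedies fail, for a common reason. A rule that selects the best certificate by any criterion does not change its selection when other certificates are withdrawn. We call this property \emph{consistency}. Theorem~\ref{thm:main} shows that consistency alone forces exponentially many steps on a path with exactly two kinks. Apart from measurability, nothing else is assumed of the rule.

For rules that continuously select a vertex, one fixed instance defeats every rule (Theorem~\ref{thm:fixed}). This yields a line that crosses exponentially many simplices in every triangulation of a polytope. It also bears on the choice among minimisers of a rank-deficient LASSO, an issue raised by \citet{HBL} and \citet{SH}: sparsity, continuity and a short path cannot all be guaranteed.

One might conclude that a method must remember its past or look ahead along the path. Our third result shows otherwise. There is a deterministic rule which sees only the current set of certificates and has polynomially many pieces on every segment (Theorem~\ref{thm:poly}). Its bound depends on the dimensions and on the logarithm of the largest subdeterminant of the constraint matrix. It does not depend on the design or the response. A second, randomised rule removes the dependence on subdeterminants at the price of a subexponential bound (Theorem~\ref{thm:subexp}).

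Section~\ref{sec:related} places these results in the literature and Section~\ref{sec:problem} defines certificate rules. Section~\ref{sec:prior} treats the minimum-norm rule and introduces the hard instances. The lower bounds are proved in Section~\ref{sec:lower} and the upper bounds in Section~\ref{sec:upper}. Section~\ref{sec:conc} concludes, and Appendix~\ref{app} proves a polyhedral reduction.

\section{Related work}\label{sec:related}

Minimum-norm selection is a standard way to resolve non-uniqueness, both in parametric quadratic programming \citep{STJ} and for the LASSO \citep{Tib13}. Lexicographic perturbation is the usual alternative \citep{JKM}. Both are consistent. The optimal-partition method of \citet{BRT} makes no canonical choice; it finds the end of the current segment by solving an auxiliary optimisation problem. Our lower bounds do not apply to such look-ahead methods.

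Exponentially long paths are known for parametric linear programming \citep{Murty}, support vector machines \citep{GJM} and the LASSO \citep{MY}. In those examples the solution is unique and its length is unavoidable. In ours the primal path is trivial and an affine certificate exists on each segment, so the whole cost comes from the selection.

The closest lower bound is that of \citet{BX}, following \citet{Black}. They construct a polytope and a linear function for which every coherent monotone path is exponentially long. In our terms, this is a single instance that defeats every \emph{linear} criterion, or equivalently every regular triangulation. An exponential bound for Delaunay triangulations was given earlier by \citet{Shewchuk}. Theorem~\ref{thm:fixed} covers all triangulations. Theorem~\ref{thm:main} covers arbitrary criteria, whose minimisers need not be vertices or vary continuously. No single instance can serve for that class, since one could minimise the distance to an affine certificate for it.

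Several ingredients are classical. Consistency is the independence of irrelevant alternatives of \citet{Nash}, and we borrow his device of enclosing the feasible set in a simpler one. Our instances use polyhedra with a least element \citep{CV}, built by a two-variable recursion like that of \citet{ABGJ}. The polynomial rule uses the separation of variables into layers introduced by \citet{VY} and the semi-optimal bases of \citet{Knuth}. The recurrence behind Theorem~\ref{thm:subexp} is a two-sided version of the one in \citet{Kalai} and \citet{MSW}. Table~\ref{tab} summarises the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case number of affine pieces of the certificate on one primal segment, with $p$ coefficients and $m$ constraints. Here $\Delta$ bounds the subdeterminants of an integer constraint matrix. Counts for randomised rules are expectations.}\label{tab}
\smallskip
\begin{tabular}{lll}
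\toprule
Selection & Pieces & Source\\
\midrule
Look-ahead (not canonical) & $1$ & Remark~\ref{rem:look}\\
Minimum norm, upper bound & $2^{O(p+m)}$ & \citet{HBL}\\
Every consistent rule & $2^{\Omega(p)}$, with $m<p$ & Theorem~\ref{thm:main}\\
Every continuous vertex selection & $2^{\Omega(p)}$, on one instance & Theorem~\ref{thm:fixed}\\
Layered rounding & $\mathrm{poly}(p,m,\log\Delta)$ & Theorem~\ref{thm:poly}\\
Random tightening & $2^{O(\sqrt{p+m})}$ & Theorem~\ref{thm:subexp}\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem formulation}\label{sec:problem}

The constrained LASSO is
\begin{equation}\label{eq:lasso}
\min_\beta\ \tfrac12\|y-X\beta\|_2^2+\lambda\|\beta\|_1
\quad\text{subject to}\quad A\beta\preceq b,
\end{equation}
where $A$ is $m\times p$ and each row is an equality or an inequality. We assume feasibility and, except in Corollary~\ref{cor:lasso}, that $X$ has full column rank. The solution $\beta(\lambda)$ is then unique and piecewise affine. Its \emph{certificate set} $\M(\lambda)$ consists of the $\mu\in\RR^m$ that are non-negative on inequality rows, vanish on slack rows, and satisfy
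\begin{equation}\label{eq:kkt}
X\tr(y-X\beta)-A\tr\mu\in\lambda\,\partial\|\beta\|_1 .
\end{equation}

A \emph{segment} is a maximal open interval of positive $\lambda$ on which $\beta$ is affine. The binding rows are constant on a segment, since their slacks are affine and non-negative. The signs of the coefficients are constant too. Indeed, multiplying \eqref{eq:kkt} by $\dot\beta$ gives $\lambda\,\frac{d}{d\lambda}\|\beta\|_1=\dot\beta\tr X\tr(y-X\beta)$ away from sign changes, so $\|\beta\|_1$ has no kink there. On a segment we therefore have
\begin{equation}\label{eq:P}
\M(\lambda)=P(c(\lambda)),\qquad P(c)=\{\mu\in\RR^m:R\mu\le c\},
\end{equation}
where $c(\lambda)$ is affine. The matrix $R$ is determined by $\beta$ and consists of $N\le 2p+2m$ rows of $\pm A\tr$ and $\pm I$. We call any family of nonempty polyhedra $P(c(t))$, with $c$ affine on an interval, an \emph{affine family}.

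\begin{definition}\label{def:rule}
A \emph{certificate rule} for the constraints $(A,b)$ assigns a point $s(\M;\beta,\lambda)\in\M$ to every triple $(\M,\beta,\lambda)$ that occurs for some data $(X,y)$. A randomised rule also depends on a seed that is independent of the data. Rules are assumed to be Borel functions of $(c,\beta,\lambda)$ and the seed. A rule is \emph{consistent} if, for every seed and any two sets occurring at the same $(\beta,\lambda)$,
\[
s(\M;\beta,\lambda)\in\M'\subseteq\M
\quad\Longrightarrow\quad
s(\M';\beta,\lambda)=s(\M;\beta,\lambda).
\]
\end{definition}

A rule that minimises any function $\phi(\mu;\beta,\lambda)$ over $\M$, with remaining ties broken by a fixed order, is consistent. The function may be chosen with full knowledge of $(A,b)$.

The number of \emph{pieces} of a function on an interval is the least number of subintervals, single points allowed, that partition the interval and on each of which the function is affine. A method that follows a rule, and moves the certificate affinely within each step, needs a step for each piece.

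\begin{remark}\label{rem:look}
Every segment has a certificate with one piece. The set $\{(\lambda,\mu):R\mu\le c(\lambda)\}$ is a polyhedron, so it contains a line segment, or a ray, lying over the whole interval. Any further pieces are caused by the rule.
\end{remark}

\section{Prior minimum-norm rule of Hobson et al.}\label{sec:prior}

CLASSO selects the point of $\M(\lambda)$ nearest the origin, and \citet{HBL} prove that this point is affine on each step of the algorithm. We first show that it can have exponentially many pieces on one segment. The two lemmas needed for this will also serve for general rules.

\begin{lemma}[Realisation on a path with two kinks]\label{lem:real}
Let $R$ be $N\times m$ and let $p=N+2$. Impose the equalities $A\beta=0$ with $A=(0\ \ 0\ \ R\tr)$, and put $y=(8,4,0,\dots,0)\tr\in\RR^p$. Let $P(c(t))$, $0\le t\le1$, be an affine family on which all slacks $c(t)-R\mu$ are at most $8$. Then there is a nonsingular design $X$ for which
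\begin{equation}\label{eq:path}
\beta(\lambda)=\bigl((8-\lambda)_+,\,(4-\lambda)_+,\,0,\dots,0\bigr)\tr\qquad(\lambda\ge0),
\end{equation}
and $\M(4+4t)=P(c(t))$ for $0\le t\le1$.
\end{lemma}

\begin{proof}
Choose $a_1,a_2\in\RR^N$ with $\lambda a_1+4a_2+\lambda\one=c(t)$ for $\lambda=4+4t$, and set
\[
X=\begin{pmatrix}1&0&a_1\tr\\0&1&a_2\tr\\0&0&I_N\end{pmatrix}.
\]
The residual of \eqref{eq:path} is $(\min(\lambda,8),\min(\lambda,4),0,\dots,0)\tr$. The first two rows of \eqref{eq:kkt} hold, and the others read
\[
\|\min(\lambda,8)\,a_1+\min(\lambda,4)\,a_2-R\mu\|_\infty\le\lambda .
\]
For $4\le\lambda\le8$ this is $c(t)-2\lambda\one\le R\mu\le c(t)$. The bound on the slacks makes the lower inequalities redundant, so the solution set is $P(c(t))$. A certificate at $\lambda=8$ remains valid for larger $\lambda$. A certificate at $\lambda=4$, multiplied by $\lambda/4$, is valid for smaller $\lambda$. Hence \eqref{eq:path} is optimal throughout.
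\end{proof}

Fix $k\ge1$. For $x=(u_0,v_0,\dots,u_k,v_k)$, write $Gx\ge q(\tau)$ for the $3k+2$ inequalities
\begin{equation}\label{eq:gadget}
\begin{gathered}
u_0\ge\tau,\qquad v_0\ge1-\tau,\\
u_j-u_{j-1}\ge0,\qquad u_j-v_{j-1}\ge0,\qquad 2v_j-u_{j-1}-v_{j-1}\ge2\cdot4^{-j}\qquad(1\le j\le k).
\end{gathered}
\end{equation}
Let $\omega$ be the vector with $u_j=v_j=j+1$. Then $\one\le G\omega\le2\cdot\one$, so $2\omega$ satisfies \eqref{eq:gadget} for $0\le\tau\le2$.

\begin{lemma}[A least element with many kinks]\label{lem:least}
For $0\le\tau\le1$, the system \eqref{eq:gadget} has a componentwise least solution $\ell(\tau)$, and $0\le\ell(\tau)\le2\omega$. No three of the points $(\tau,\ell(\tau))$ with $\tau\in\{0,2^{-k},2\cdot2^{-k},\dots,1\}$ are collinear.
\end{lemma}

\begin{proof}
Each variable is bounded below by non-decreasing functions of earlier variables. The least solution is therefore given by $u_0=\tau$, $v_0=1-\tau$ and
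\[
u_j=\max(u_{j-1},v_{j-1}),\qquad v_j=\tfrac12(u_{j-1}+v_{j-1})+4^{-j}.
\]
Its coordinates are non-negative and convex in $\tau$, and it lies below the solution $2\omega$.

The scaled differences $D_j=4^j(u_j-v_j)$ satisfy $D_0=2\tau-1$ and $D_j=2|D_{j-1}|-1$. Thus $D_k$ has a kink at every multiple of $2^{-k}$ in $(0,1)$. The same is then true of $\one\tr\ell$, because kinks of convex functions cannot cancel in a sum. Three collinear points would make this convex function affine across the middle one, which is impossible.
\end{proof}

We now fix the constraints. Put $m=4k+4$ and split $\mu=(x,x')$ into two blocks of length $2k+2$. Let
\begin{equation}\label{eq:R}
R=\begin{pmatrix}-I_m\\ \one\tr\\ -\mathrm{diag}(G,G)\end{pmatrix},\qquad
A=(0\ \ 0\ \ R\tr),\qquad b=0 .
\end{equation}
Thus $N=10k+9$ and $p=10k+11$, and the entries of $A$ lie in $\{0,\pm1,-2\}$.

Let $\Sigma=\{\mu\ge0:\one\tr\mu\le1\}$ be the simplex with vertices $e_0=0,e_1,\dots,e_m$. On $\Sigma$ every entry of $Gx$ and $Gx'$ lies in $[-1,2]$. Any of the last $6k+4$ rows of $R$ can therefore be made redundant by giving it the right-hand side $1$. With $r=m^2\ge8\,\one\tr\omega$, define
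\[
\Q(\tau)=\{(x,x')\in\Sigma: G(rx)\ge q(\tau)\},\qquad 0\le\tau\le2 .
\]
These sets all contain $(2\omega/r,0)$. Both $\Sigma$ and $\Q(\tau)$ have the form $P(c)$, with $c$ affine in $\tau$ and slacks at most $3$. Translation by $z$ adds $Rz$ to $c$ and leaves the slacks unchanged.

\begin{proposition}[Cost of the minimum-norm rule]\label{prop:classo}
For the constraints \eqref{eq:R} there are rational data, with $O(k)$ bits per entry, on which the path has two kinks and CLASSO takes at least $2^k$ steps.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:real} to $\Q(t)$. Its least element $(\ell(t)/r,0)$ is non-negative, and so is its point of least norm. This point has $2^k$ pieces.
\end{proof}

\section{Lower bounds for all consistent rules}\label{sec:lower}

The instance in Proposition~\ref{prop:classo} exploits a preference for small coordinates. The second block allows us to exploit a preference for any vertex of $\Sigma$. Let $\mathcal I$ consist of $0$ and the indices of the second block. For $0\le\tau\le1$ and $i\in\mathcal I$, put
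\[
\pi_i(\tau)=(\ell(\tau)/r,\,0)+\alpha(\tau)e_i,\qquad \alpha(\tau)=1-\one\tr\ell(\tau)/r\in(0,1].
\]
These points are distinct and belong to $\Q(\tau)$. Each is a vertex of the simplex $(\ell(\tau)/r,0)+\alpha(\tau)\Sigma$, which contains $\Q(\tau)$. Enlarging that simplex about the vertex gives
\begin{equation}\label{eq:trap}
\pi_i(\tau)\in\Q(\tau)\subseteq\pi_i(\tau)-e_i+\Sigma\qquad(i\in\mathcal I).
\end{equation}
A consistent rule that selects the $i$th vertex of the simplex on the right must therefore select $\pi_i(\tau)$ from $\Q(\tau)$. The vertices with $i\notin\mathcal I$ are handled by exchanging the blocks.

\subsection{Arbitrary criteria}

\begin{theorem}[Consistency forces an exponential traversal]\label{thm:main}
Impose the constraints \eqref{eq:R} on $p=10k+11$ coefficients, and let $y=(8,4,0,\dots,0)\tr$. Let $\mathcal X$ be the set of nonsingular designs whose solution path is \eqref{eq:path}. For every consistent certificate rule, deterministic or randomised,
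\[
\sup_{X\in\mathcal X}\ \mathbb E\bigl[\text{number of pieces of the certificate on }[4,8]\bigr]\ \ge\ 2^{k-2}.
\]
\end{theorem}

\begin{proof}
Let $T$ be the supremum, which we may assume finite. Write $s_t(P)$ for the point selected from $P$ at $\lambda=4+4t$ and $\beta=\beta(\lambda)$. Every polytope used below occurs there, by Lemma~\ref{lem:real} applied to a constant family. Define
\[
\sigma(t,z)=s_t(z+\Sigma)-z\in\Sigma,
\]
and let $\sigma_0,\dots,\sigma_m\in[0,1]$ be its barycentric coordinates.

Take $t$ uniform on $[0,1]$ and $z$ uniform on $[0,Z]^m$, independently of each other and of the seed. Throughout, $o(1)$ refers to $Z\to\infty$. Adding to $z$ a bounded vector that is independent of $z$ changes the joint law by $o(1)$ in total variation. The events below are built from analytic and coanalytic sets, so their probabilities are defined.

\smallskip\noindent\emph{Step 1: the rule nearly always selects a vertex of the simplex.}
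Fix $\eta>0$. For $\nu\in\RR^m$, call $(t,z)$ \emph{$\nu$-regular} if $[t-\eta,t+\eta]\subseteq[0,1]$ and $h\mapsto\sigma(t+h,z+h\nu)$ is affine for $|h|\le\eta$. At such a point each barycentric coordinate has slope at most $1/(2\eta)$ in absolute value.

For fixed $z$, Lemma~\ref{lem:real} realises the family $z+t\nu+\Sigma$, so the rule has at most $T$ pieces on it in expectation. Within each piece, the times at which $(t,z+t\nu)$ is not $\nu$-regular have measure at most $2\eta$. Hence
\begin{equation}\label{eq:reg}
\Pr[(t,z)\text{ is not $\nu$-regular}]\le2\eta T+o(1).
\end{equation}

Fix $i\ne j$ and $0<\delta\le1$. Put $e=e_i-e_j$ and $\nu=2e/\eta$, and write $\sigma=\sigma(t,z)$ and $\sigma'=\sigma(t,z+\delta e)$. Suppose that $(t,z)$ is $\nu$-regular and $(t,z+\delta e)$ is $0$-regular. Comparing both $\sigma$ and $\sigma'$ with $\sigma(t+\delta\eta/2,\,z+\delta e)$ gives
\begin{equation}\label{eq:close}
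|\sigma_l-\sigma'_l|\le\delta/2\qquad(0\le l\le m).
\end{equation}
Suppose also that $\sigma_i,\sigma_j\ge2\delta$. Since $\sigma_i\ge\delta$, the point selected from $z+\Sigma$ lies in $z+\delta e+\Sigma$. Since $\sigma'_j\ge\delta$, the point selected from $z+\delta e+\Sigma$ lies in $z+\Sigma$. By consistency, both equal the point selected from the intersection of the two simplices. Then $\sigma'_i=\sigma_i-\delta$, contradicting \eqref{eq:close}.

It follows from \eqref{eq:reg} that $\Pr[\sigma_i,\sigma_j\ge2\delta]\le4\eta T+o(1)$, uniformly in $\delta$. Let $\delta\to0$, then $Z\to\infty$, and finally $\eta\to0$. This gives $\Pr[\sigma_i,\sigma_j>0]=o(1)$. Summing over the pairs $i,j$, we obtain
\[
\Pr[\sigma(t,z)\in\{e_0,\dots,e_m\}]=1-o(1).
\]

\smallskip\noindent\emph{Step 2: a rule that selects vertices must follow the least element.}
For each $Z$, after exchanging the blocks if necessary, we have
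\[
\sum_{i\in\mathcal I}\Pr[\sigma(t,z)=e_i]\ge\tfrac12-o(1).
\]
Draw $\theta$ uniformly from $[0,2^{-k}]$, and realise the family $z+\Q(t+\theta)$ by Lemma~\ref{lem:real}. Draw $\tau$ uniformly from $\{2^{-k},2\cdot2^{-k},\dots,1\}$. Then $t=\tau-\theta$ is uniform on $[0,1]$ and independent of $z$ and the seed.

For $i\in\mathcal I$, let $E_i$ be the event $\sigma(t,z+\pi_i(\tau)-e_i)=e_i$. Its probability is $\Pr[\sigma(t,z)=e_i]+o(1)$. On $E_i$, consistency and \eqref{eq:trap} give
\[
s_t(z+\Q(\tau))=z+\pi_i(\tau).
\]
In particular the events $E_i$ are disjoint. On each of them, the first block of $s_t(z+\Q(\tau))-z$ equals $\ell(\tau)/r$.

The expected number of the $2^k$ values of $\tau$ at which this last equality holds is thus at least $(\frac12-o(1))2^k$. By Lemma~\ref{lem:least}, one affine piece accounts for at most two of them. Hence $T\ge(\frac14-o(1))2^k$, and we let $Z\to\infty$.
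\end{proof}

The termination bound of \citet{HBL} is $2^{O(p)}$ for equality constraints, so the exponential order in Theorem~\ref{thm:main} is the correct one.

\subsection{A single instance for continuous vertex selections}

For the matrix \eqref{eq:R} every $P(c)$ is bounded. A \emph{continuous vertex selection} is a continuous map $s$ on $\{c:P(c)\ne\varnothing\}$ such that $s(c)$ is a vertex of $P(c)$. It need not arise from any objective.

\begin{lemma}\label{lem:cont}
Let $s$ be a continuous vertex selection. If $s(c)\in P(c')\subseteq P(c)$, then $s(c')=s(c)$.
\end{lemma}

\begin{proof}
Put $\pi=s(c)$ and $c''=\min(c,c')$, so that $P(c'')=P(c')$. Move the right-hand side linearly from $c$ to $c''$. The rows tight at $\pi$ do not move, and the others remain slack at $\pi$ before the end. On each proper initial part of the motion, the polytope is therefore unchanged in a fixed neighbourhood of $\pi$ containing no other vertex. Continuity keeps the selection at $\pi$, and so $s(c'')=\pi$. Between $c''$ and $c'$ the polytope is constant and has finitely many vertices, so the selection is again constant.
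\end{proof}

\begin{theorem}[One family defeats every continuous vertex selection]\label{thm:fixed}
For the matrix \eqref{eq:R} there is an affine family $P(c(t))$, $0\le t\le1$, realised by Lemma~\ref{lem:real}, with the following property. For every continuous vertex selection $s$, the graph of $t\mapsto s(c(t))$ contains $2^k+1$ points of which no three are collinear. In particular it has more than $2^{k-1}$ pieces.
\end{theorem}

\begin{proof}
Put $\tau=(r+3)t$ and $\bar\tau=r+3-\tau$. Let $P(c(t))$ consist of the $(x,x')\in\Sigma$ with
\[
G\bigl(rx+2(\tau-1)\omega\bigr)\ge q(\tau),\qquad
G\bigl(rx'+2(\bar\tau-1)\omega\bigr)\ge q(\bar\tau).
\]
Suppose $\tau\le1$. Then $\bar\tau\ge r+2$, and on $\Sigma$ the left side of the second system is at least $-r+2(\bar\tau-1)\ge\bar\tau$. That system is therefore redundant.

The first system has least solution $(\ell(\tau)+2(1-\tau)\omega)/r$. This vector is non-negative and its coordinates sum to at most $\frac12$. Hence \eqref{eq:trap} holds for $P(c(t))$, with this vector in place of $\ell(\tau)/r$. The same holds with the blocks exchanged when $\bar\tau\le1$. The family is thus nonempty at both ends, and so throughout. Its slacks are at most $2+4(r+2)/r\le8$, so Lemma~\ref{lem:real} applies.

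By continuity, there is an index $i$ such that $s$ selects $z+e_i$ from every translate $z+\Sigma$. By symmetry we may assume $i\in\mathcal I$. Lemma~\ref{lem:cont} and \eqref{eq:trap} show that the first block of $s(c(t))$ is $(\ell(\tau)+2(1-\tau)\omega)/r$ for all $\tau\in[0,1]$. Adding an affine function does not affect collinearity, so Lemma~\ref{lem:least} completes the proof.
\end{proof}

\subsection{Triangulations and rank-deficient designs}

By a triangulation of a polytope we mean one that uses only its vertices.

\begin{corollary}[A line that is long in every triangulation]\label{cor:tri}
There are a polytope of dimension $10k+9$ with $14k+14$ vertices and a line that meets the interiors of more than $2^{k-1}$ full-dimensional simplices in every triangulation of the polytope.
\end{corollary}

\begin{proof}
Repeat the first $m+1$ rows of $R$ to obtain a matrix $R'$ with $14k+14$ rows, and repeat the corresponding entries of each right-hand side $c$. Let $V$ have full row rank $10k+10$ and kernel $\operatorname{im}R'$. The slack map $\mu\mapsto c-R'\mu$ identifies $P(c)$ with $\{\xi\ge0:V\xi=Vc\}$.

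The rows of $R'$ positively span $\RR^m$, so they satisfy a linear relation with positive coefficients. Equivalently, some linear functional $f$ is positive on all columns of $V$. Scale the columns to lie in the hyperplane $f=1$, and take their convex hull. The rows still positively span after any one is deleted. For each column there is therefore a functional that vanishes on it and is positive on the rest, so the columns give distinct vertices.

A triangulation expresses each point of the cone generated by $V$ as a non-negative combination of linearly independent columns. This representation is continuous, and is linear on the cone over each simplex. It therefore defines a continuous vertex selection. By Theorem~\ref{thm:fixed}, the points $Vc(t)$ cannot be covered by $2^{k-1}$ of these cones. These points are non-zero, since the first $m+1$ slacks sum to one, and so they project to a line segment in the polytope.

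There are finitely many triangulations and their simplices are closed, so the same covering bound holds for all nearby line segments. A generic nearby line segment inside the polytope is covered by the simplices whose interiors it meets.
\end{proof}

For a rank-deficient design, the ordinary LASSO has a unique fit but may have many solutions. There is always a solution whose active columns are linearly independent \citep{Tib13}. We call such a solution \emph{sparse}.

\begin{corollary}[Sparsity and continuity force a long path]\label{cor:lasso}
There are a design with $10k+10$ observations and $14k+14$ predictors, and a response $y_0$, with the following properties. The unconstrained LASSO fit at $y_0$ is affine for $0<\lambda\le1$. Every estimator $\hat\beta(y,\lambda)$ that is continuous for $\lambda>0$ and always returns a sparse solution has at least $2^{k-1}$ pieces on that interval at $y=y_0$.
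\end{corollary}

\begin{proof}
Let $X$ consist of the scaled columns from the preceding proof. Choose positive multiples $y_0$ of $Vc(0)$ and $y_1$ of $Vc(1)$ with $f(y_0-y_1)=1$. Take coordinates in which $y_0-y_1=e_1$ and $f$ is the first coordinate, so that $X\tr e_1=\one$.

For $\hat y$ in the cone generated by $X$, the KKT conditions show that the solutions at $(\hat y+\lambda e_1,\lambda)$ form the polytope $\{\beta\ge0:X\beta=\hat y\}$. The sparse solutions are its vertices. In particular, the fit at $y_0$ is $y_0-\lambda e_1$ for $0<\lambda\le1$.

Since the polytope has finitely many vertices, continuity makes $\hat\beta(\hat y+\lambda e_1,\lambda)$ independent of $\lambda$ and positively homogeneous in $\hat y$. It thus defines a continuous vertex selection. The pieces of a homogeneous map along a line segment correspond to the sectors on which it is linear, so their number is unchanged by rescaling the endpoints. Theorem~\ref{thm:fixed} now applies. Omitting $\lambda=0$ removes at most one of its $2^k+1$ points.
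\end{proof}

\section{Canonical rules with short traversals}\label{sec:upper}

We now give up consistency while keeping the certificate canonical. The rules below are defined for a general matrix $R$, and depend only on the set $P(c)$. To remove the dependence on its description, put $\hat c_i=\sup_{\mu\in P(c)}(R\mu)_i$. Let $S$ be the set of rows that are constant on $P(c)$ or are maximised on one of its facets. Both $S$ and $\hat c_S$ are determined by the polyhedron.

\begin{lemma}[Reduction to an intrinsic description]\label{lem:reduce}
We have $P(c)=\{\mu:R_S\mu\le\hat c_S\}$. The parameter interval of an affine family splits into $O(N)$ intervals on each of which $S$ is constant, $\hat c_S$ is affine, and the affine hull of $P(c(t))$ is a fixed subspace translated by an affine function of $t$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}[A deterministic polynomial rule]\label{thm:poly}
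Let $R$ be an integer $N\times m$ matrix whose subdeterminants are at most $\Delta\ge2$ in absolute value. There is a deterministic selection of a point of $P(c)$, depending only on this set and computable in polynomial time for rational $c$, that has
\[
O\bigl((N+m)^{12}\log^2((N+m)\Delta)\bigr)
\]
pieces on every affine family. Consequently, if $A$ is an integer matrix with subdeterminants bounded by $\Delta$, there is a certificate rule with $O((p+m)^{12}\log^2((p+m)\Delta))$ pieces per segment, for all real $X$, $y$ and $b$.
\end{theorem}

The second statement follows from the first by \eqref{eq:P}. To prove the first, we estimate the range of each slack by a function with few pieces. We then rescale the polytope by these ranges and round its description. The selected point is computed from the rounded description, which changes only polynomially often.

\subsection{Slack coordinates}\label{sec:slack}

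If $P(c)$ is a single point we return it. Otherwise we intersect it with the box
\begin{equation}\label{eq:box}
\|\mu\|_\infty\le1+m\Delta\|\hat c_S\|_\infty .
\end{equation}
By Cramer's rule, a minimal face of $P(c)$ has a point in the interior of this box, so the affine hull is unchanged. Lemma~\ref{lem:reduce} and the pieces of the norm in \eqref{eq:box} split an affine family into $O(N^2)$ intervals on which all right-hand sides are affine.

Keep those rows of $R_S$ and of the box that are not constant on the affine hull. Let their number be $n\le N+2m$. Their slacks identify the truncated polytope with
\[
F(d)=(d+W)\cap\RR^n_+ .
\]
Here $W$ is the image of the direction space of the affine hull, and $d$ is the slack vector of its point of least norm. On each of the intervals above, $W$ is constant and $d$ is affine. The polytope $F(d)$ is bounded and contains a positive vector. It remains to select a point of $F(d)$ with $O(n^{10}\log^2(n\Delta))$ pieces on each interval.

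Call a set of coordinates \emph{independent} if they are linearly independent as functionals on $W$. For $U\subseteq\{1,\dots,n\}$, let $W_U$ be the projection of $W$ on the coordinates in $U$. If $C$ is a maximal independent subset of $U$ and $B=U\setminus C$, then $d_U+W_U$ is given by a tableau
\begin{equation}\label{eq:tab}
x_B=\bar d+Tx_C,\qquad \bar d=d_B-Td_C .
\end{equation}
Every non-zero entry of $T$ has absolute value in $[1/\Delta,\Delta]$. To see this, adjoin to the rows in $C$ a basis of the constant rows, and apply Cramer's rule. We call the point with $x_C=0$ and $x_B=\bar d$ \emph{basic}. Two consequences will be used.

\begin{enumerate}
\item[\textbf{(F1)}] Every basic point of $d_U+W_U$ has maximum norm at most $n\Delta\|x\|_\infty$, for any $x\in d_U+W_U$. This follows from $\bar d=x_B-Tx_C$. The vertices of $F_U(d)=(d_U+W_U)\cap\RR^U_+$ are basic, so the same bound holds for every coordinate that is bounded on $F_U(d)$.
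\item[\textbf{(F2)}] Every $z\in W_U$ extends to a vector of $W$ with maximum norm at most $n\Delta\|z\|_\infty$. To obtain one, extend $C$ to a maximal independent subset of all coordinates and set the added coordinates to zero.
\end{enumerate}

\subsection{Estimating the range of each slack}\label{sec:range}

Let $\bar x_i(d)=\max\{x_i:x\in F(d)\}$. This function is positive and concave, although it may have exponentially many pieces. Averaging one maximiser for each coordinate gives a point $x^0\in F(d)$ with
\begin{equation}\label{eq:centre}
\bar x/n\le x^0\le\bar x .
\end{equation}

For a proper subset $J$ of the coordinates, with complement $\bar J$, put $\theta_J=\max_{i\in\bar J}\bar x_i$. Call $J$ \emph{separated} at $d$ if $\bar x_j\ge\Gamma\theta_J$ for all $j\in J$, where $\Gamma=2n^2\Delta$. The empty set is always separated. Let $\rho_J(d)=\|\bar d\|_\infty$ be computed from the lexicographically first tableau \eqref{eq:tab} for $U=\bar J$. This function is convex and has at most $2n$ pieces along a line.

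\begin{lemma}[Separated sets]\label{lem:sep}
If $J$ is separated at $d$, then $\theta_J/(n\Delta)\le\rho_J\le n\Delta\,\theta_J$. If $d(t)$ is affine, only $O(n^2)$ sets are separated at some value of $t$.
\end{lemma}

\begin{proof}
We first show that $F_{\bar J}(d)$ is bounded. Otherwise $W_{\bar J}$ contains a vector $z\ge0$ with $\|z\|_\infty=2\theta_J$. Extend it by \textbf{(F2)} and add it to $x^0$. The result is non-negative, because $x^0_j\ge2n\Delta\theta_J$ for $j\in J$. It has a coordinate in $\bar J$ exceeding $\theta_J$, a contradiction.

Now \textbf{(F1)}, with $x=x^0_{\bar J}$, gives $\rho_J\le n\Delta\theta_J$. With $x$ the basic point defining $\rho_J$, it gives $\theta_J\le n\Delta\rho_J$.

For the count it suffices to consider a compact interval. Interpolating between its ends gives an affine $x(t)\in F(d(t))$. Suppose $J$ is separated at $t$, and put
\[
U=\{i:x_i(t)\le\theta_J\}\sup\nolimits\!\!{}^{\vphantom{1}}\!\!\!\!\!\!\!\!\!\!\!\!\phantom{sup}
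\]
so that $U\supseteq\bar J$. The coordinates in $\bar J$ are bounded on $F_U$, since they are bounded on $F_{\bar J}$. Conversely, if $i\in U$ is bounded on $F_U$, then \textbf{(F1)} gives $\bar x_i\le n\Delta\theta_J<\Gamma\theta_J$, so $i\in\bar J$.

Thus $\bar J$ is exactly the set of coordinates bounded on $F_U$. This set depends only on the recession cone $W_U\cap\RR^U_+$, and hence only on $U$. The set $U=\{i:x_i(t)\le\theta_J\}$ is determined by the face containing $(t,\theta_J)$ in the planar arrangement of the $n$ graphs of the $x_i$. There are $O(n^2)$ such faces.
\end{proof}

\begin{lemma}[Range estimates with few pieces]\label{lem:w}
There is a map $w(d)$, computable in polynomial time, with $w\le\bar x\le2w$, that has $O(n^4\log(n\Delta))$ pieces along every affine $d(t)$.
\end{lemma}

\begin{proof}
Put $\gamma=\lceil\log_2\Gamma\rceil+1$ and start from $J=\varnothing$. Given a separated set $J$, compute $l_i=\lfloor\log_2(\bar x_i/\rho_J)\rfloor$ for $i\notin J$, and list these values in decreasing order. The next \emph{layer} consists of the indices before the first drop of at least $\gamma$ between consecutive values, or of all remaining indices if there is no such drop. Set $w_i=2^{l_i}\rho_J$ on the layer and add the layer to $J$. The new set is either exhaustive or separated, since $2^{\gamma-1}\ge\Gamma$. Repetition defines $w$, and $w\le\bar x\le2w$.

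By Lemma~\ref{lem:sep}, the largest $l_i$ lies in $[-\gamma,\gamma]$. The layer following $J$, and its exponents, are therefore determined by the outcomes of the tests
\[
\bar x_i(d)\ge2^l\rho_J(d),\qquad i\notin J,\quad l\in\mathbb Z,\quad |l|\le(n+1)\gamma .
\]
The left side is concave and the right side is convex, so each test holds on an interval of $t$.

For every $J$ that is ever separated, mark the endpoints of these $O(n^2\gamma)$ intervals and the kinks of $\rho_J$. By Lemma~\ref{lem:sep} there are $O(n^4\gamma)$ marks in all. Between consecutive marks, induction on the layers shows that the layers and exponents are constant. Hence $w$ is affine there.
\end{proof}

\subsection{Rounding the rescaled tableau}\label{sec:round}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
\emph{Step 1: choose a tableau.}
Record which of the comparisons $w_j>2^lw_i$ hold, for integers $|l|\le\log_2\Delta+2$. Let $w^0\ge\one$ be the lexicographically least vector with $w^0_j\ge2^lw^0_i+1$ for every comparison that holds. A large multiple of $w$ satisfies these conditions, so $w^0$ exists.

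Start from the lexicographically first tableau \eqref{eq:tab} for the full set of coordinates. While some entry has $|T_{ij}|w^0_j>2w^0_i$, exchange the first such pair $i\in B$, $j\in C$. Each exchange more than doubles the absolute determinant of the functionals $x_j/w^0_j$, $j\in C$, on $W$. The process therefore ends after polynomially many exchanges, at a tableau that depends only on the recorded comparisons.

For $T_{ij}\ne0$, choose $l$ with $2/|T_{ij}|\le2^l<4/|T_{ij}|$. Then $w^0_j\le2^lw^0_i$, so the comparison $w_j>2^lw_i$ does not hold. Thus
\begin{equation}\label{eq:semi}
|T_{ij}|\,w_j\le4w_i\qquad(i\in B,\ j\in C).
\end{equation}

\emph{Step 2: round it.}
In the variables $\xi_i=x_i/w_i$ the tableau reads $\xi_B=g+K\xi_C$, where
\[
g_i=\bar d_i/w_i,\qquad K_{ij}=T_{ij}w_j/w_i .
\]
By \eqref{eq:centre} it has a solution in $[1/n,2]^n$. Together with \eqref{eq:semi}, this gives $|K_{ij}|\le4$ and $|g_i|\le8n$.

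Round the entries of $g$ and $K$ down to multiples of $1/(4n^2)$, obtaining $\tilde g$ and $\tilde K$. For $\xi_C\in[0,2]^C$ this changes each entry of $g+K\xi_C$ by at most $1/(2n)$. The system
\begin{equation}\label{eq:round}
\tilde g+\tilde K\xi_C\ge\tfrac1{2n}\one,\qquad \xi_C\in[0,2]^C,
\end{equation}
is therefore feasible, and each of its solutions satisfies $g+K\xi_C\ge0$. Take its lexicographically least solution and return
\begin{equation}\label{eq:out}
x_j=\xi_jw_j\quad(j\in C),\qquad x_B=\bar d+Tx_C .
\end{equation}
This is an exact point of $F(d)$.

\emph{Step 3: count the pieces.}
On a piece of $w$, the comparisons of Step~1 change $O(n^2\log\Delta)$ times. Between these changes the tableau is fixed. Each $g_i$ and $K_{ij}$ is then a ratio of affine functions with positive denominator, and so is monotone. Hence each $\tilde g_i$ changes $O(n^3)$ times and each $\tilde K_{ij}$ changes $O(n^2)$ times, for a total of $O(n^4)$.

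While the rounded entries are constant, so is $\xi_C$, and \eqref{eq:out} is affine. Multiplying these counts by that of Lemma~\ref{lem:w} gives $O(n^{10}\log^2(n\Delta))$ pieces. Section~\ref{sec:slack} contributes a further factor $O(N^2)$.

Every operation is determined by $(S,\hat c_S)$, and hence by the set $P(c)$. The computation consists of polynomially many linear programmes and linear solves, each of polynomial size.
\end{proof}

Algorithm~\ref{alg} collects the construction. We have not tried to optimise the exponent.

\begin{algorithm}[ht]
\caption{Layered rounding: a canonical certificate}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} a nonempty certificate set $P(c)$.
\State Compute $(S,\hat c_S)$; if $P(c)$ is a point, return it.
\State Intersect with the box \eqref{eq:box} and pass to the slack polytope $F(d)$.
\State Compute the ranges $\bar x$ and their layered estimates $w$ (Lemma~\ref{lem:w}).
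\State From the comparisons between entries of $w$, choose a tableau satisfying \eqref{eq:semi}.
\State Round the rescaled tableau and solve \eqref{eq:round}.
\State \Return the multiplier whose slacks are \eqref{eq:out}.
\end{algorithmic}
\end{algorithm}

\begin{remark}
For the constraints \eqref{eq:R}, Hadamard's inequality gives $\log\Delta=O(p\log p)$. Theorems~\ref{thm:main} and~\ref{thm:poly} therefore give an exponential separation between consistent and general canonical rules on the same instances.
\end{remark}

\subsection{Real constraint matrices}

The \emph{random tightening} rule uses a uniformly random ordering of the rows of $R$ as its seed. It examines the rows of $R_S\mu\le\hat c_S$ in that order, and imposes each as an equality if the system remains feasible. The result is a minimal face of $P(c)$, and the rule returns its point of least norm. This is a vertex whenever $P(c)$ has one.

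\begin{theorem}[A subexponential rule]\label{thm:subexp}
For every real matrix $R$ with $N$ rows, random tightening has $O(Ne^{2\sqrt{2N}})$ pieces in expectation on every affine family.
\end{theorem}

\begin{proof}
Work on one of the $O(N)$ intervals of Lemma~\ref{lem:reduce}. Consider a subinterval $I$ on which the same equalities have been imposed so far. An unexamined row $i$ can be added to them for $t$ in an interval $I_i\subseteq I$. Call the row \emph{live} if $I_i\ne\varnothing$. Other rows are never imposed on $I$.

Let $f(h)$ be the supremum of the expected number of pieces when at most $h$ rows are live. If none is live, the minimal face is defined by fixed equalities, so $f(0)=1$.

Otherwise the first live row $i$ is uniformly distributed, and the relative order of the others remains uniform. On $I_i$ at most $h-1$ rows stay live. To the left of $I_i$, only rows whose intervals extend further left stay live. If $I_i$ has the $j$th smallest left endpoint, there are at most $j-1$ of these. The right side is symmetric. Since $f$ is non-decreasing,
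\[
f(h)\le f(h-1)+\frac2h\sum_{j=0}^{h-1}f(j).
\]
The sequence $\sum_l\binom hl2^l/l!$ satisfies this recurrence with equality. Hence
\[
f(h)\le\sum_{l\ge0}\frac{(2h)^l}{(l!)^2}\le e^{2\sqrt{2h}}.\qedhere
\]
\end{proof}

In particular, continuity cannot be omitted from Theorem~\ref{thm:fixed}.

\section{Conclusions}\label{sec:conc}

A short constrained-LASSO path need not be traversed quickly by a method that follows an optimal certificate. The minimum-norm rule takes exponentially many steps on a path with two kinks, and so does every other consistent rule. Changing the norm, perturbing lexicographically or randomising the criterion cannot give a polynomial bound per kink. The same obstruction makes one line long in every triangulation of a polytope, and rules out short paths for continuous sparse estimators in the rank-deficient LASSO.

A canonical certificate with polynomially many pieces per segment nevertheless exists for integer constraints. The rule given here identifies consistency as the source of the lower bound, but its exponent is too large for practical use. For an implementation, our results favour looking ahead to the end of a segment when certificate-only steps accumulate.

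All the results concern exact arithmetic and worst-case data. We have not determined whether the dependence on $\log\Delta$ in Theorem~\ref{thm:poly} can be removed; Theorem~\ref{thm:subexp} is the best bound we have in terms of the dimensions alone. We also do not know whether the polynomial rule can be made continuous.

\begin{thebibliography}{99}\small
\bibitem[Allamigeon et~al.(2018)]{ABGJ} Allamigeon, X., Benchimol, P., Gaubert, S. and Joswig, M. (2018). Log-barrier interior point methods are not strongly polynomial. \emph{SIAM J. Appl. Algebra Geom.} 2, 140--178.
\bibitem[Berkelaar et~al.(1997)]{BRT} Berkelaar, A. B., Roos, K. and Terlaky, T. (1997). The optimal set and optimal partition approach to linear and quadratic programming. In \emph{Advances in Sensitivity Analysis and Parametric Programming}. Kluwer.
\bibitem[Black(2024)]{Black} Black, A. E. (2024). Exponential lower bounds for many pivot rules for the simplex method. arXiv:2403.04886.
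\bibitem[Black and Xue(2026)]{BX} Black, A. E. and Xue, L. (2026). Any proof of polynomial Hirsch must be completely incoherent. arXiv:2607.11628.
\bibitem[Cottle and Veinott(1972)]{CV} Cottle, R. W. and Veinott, A. F. (1972). Polyhedral sets having a least element. \emph{Math. Program.} 3, 238--249.
\bibitem[Gaines et~al.(2018)]{GKZ} Gaines, B. R., Kim, J. and Zhou, H. (2018). Algorithms for fitting the constrained lasso. \emph{J. Comput. Graph. Statist.} 27, 861--871.
\bibitem[G\"artner et~al.(2012)]{GJM} G\"artner, B., Jaggi, M. and Maria, C. (2012). An exponential lower bound on the complexity of regularization paths. \emph{J. Comput. Geom.} 3, 168--195.
\bibitem[Hobson et~al.(2026)]{HBL} Hobson, M., Butcher, L. and Lentati, L. (2026). CLASSO: a practical primal path-following algorithm for the constrained LASSO. arXiv:2610.17024.
\bibitem[Jones et~al.(2007)]{JKM} Jones, C. N., Kerrigan, E. C. and Maciejowski, J. M. (2007). Lexicographic perturbation for multiparametric linear programming with applications to control. \emph{Automatica} 43, 1808--1816.
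\bibitem[Kalai(1992)]{Kalai} Kalai, G. (1992). A subexponential randomized simplex algorithm. \emph{Proc. 24th STOC}, 475--482.
\bibitem[Knuth(1985)]{Knuth} Knuth, D. E. (1985). Semi-optimal bases for linear dependencies. \emph{Linear Multilinear Algebra} 17, 1--4.
\bibitem[Mairal and Yu(2012)]{MY} Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. \emph{Proc. 29th ICML}.
\bibitem[Matou\v{s}ek et~al.(1996)]{MSW} Matou\v{s}ek, J., Sharir, M. and Welzl, E. (1996). A subexponential bound for linear programming. \emph{Algorithmica} 16, 498--516.
\bibitem[Murty(1980)]{Murty} Murty, K. G. (1980). Computational complexity of parametric linear programming. \emph{Math. Program.} 19, 213--219.
\bibitem[Nash(1950)]{Nash} Nash, J. F. (1950). The bargaining problem. \emph{Econometrica} 18, 155--162.
\bibitem[Schmelzer and Hastie(2026)]{SH} Schmelzer, T. and Hastie, T. (2026). The Critical Line Algorithm and the constrained LASSO: one curve, two literatures. arXiv:2609.25704.
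\bibitem[Shewchuk(2004)]{Shewchuk} Shewchuk, J. R. (2004). Stabbing Delaunay tetrahedralizations. \emph{Discrete Comput. Geom.} 32, 339--343.
\bibitem[Spj{\o}tvold et~al.(2007)]{STJ} Spj{\o}tvold, J., T{\o}ndel, P. and Johansen, T. A. (2007). Continuous selection and unique polyhedral representation of solutions to convex parametric quadratic programs. \emph{J. Optim. Theory Appl.} 134, 177--189.
\bibitem[Tibshirani(1996)]{Tib96} Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. \emph{J. R. Stat. Soc. B} 58, 267--288.
\bibitem[Tibshirani(2013)]{Tib13} Tibshirani, R. J. (2013). The lasso problem and uniqueness. \emph{Electron. J. Stat.} 7, 1456--1490.
\bibitem[Vavasis and Ye(1996)]{VY} Vavasis, S. A. and Ye, Y. (1996). A primal-dual interior point method whose running time depends only on the constraint matrix. \emph{Math. Program.} 74, 79--120.
\end{thebibliography}

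\appendix
\section{Proof of the reduction lemma}\label{app}

A polyhedron is defined by its implicit equalities and its facet-defining rows. All of these belong to $S$ and have $\hat c_i=c_i$. The other inequalities indexed by $S$ are valid, which proves the first assertion of Lemma~\ref{lem:reduce}.

For the second, let $\tilde P=\{(t,\mu):R\mu\le c(t)\}$, and let $\tilde P_j$ be its face on which row $j$ is tight. Cut the parameter interval at the endpoints of the projections of $\tilde P$ and of the $\tilde P_j$ on the $t$-axis. This gives $O(N)$ points and open intervals.

Over one open interval, the slices of $\tilde P$ meet its relative interior. Their affine hulls are therefore the slices of the affine hull of $\tilde P$, and so are parallel and move affinely with $t$. In particular, the same rows are constant on every slice, and their values are affine in $t$.

For the same reason, the slices of each $\tilde P_j$ are either all empty or all of one dimension. Hence the same rows $j$ define facets throughout the interval. A row $R_i$ is maximised on the facet defined by $R_j$ exactly when $R_i-\alpha R_j$ is constant on the slice for some $\alpha>0$. This condition does not depend on $t$. When it holds, $\hat c_i-\alpha c_j$ is affine in $t$. Thus $S$ is constant and $\hat c_S$ is affine on the interval.\qed

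\end{document}
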